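# The Cimmino Algorithm with Constant Long Steps: The Exact Region of Convergence and Its Critical Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zaslavski recently showed that the Cimmino algorithm finds an $\epsilon$-approximate common solution of finitely many $\alpha$-inverse strongly-monotone variational inequalities and fixed point problems in $O(\epsilon^{-2})$ iterations, provided that its step sizes stay below $2\alpha$. We study how far this restriction can be relaxed. For constant weights, constant steps of size at least $2\alpha$, and averaged fixed point mappings, we find exactly the parameters for which the algorithm converges weakly on every consistent problem. The region is strictly larger than the one given by conical averagedness. On a critical part of its boundary convergence persists, but the worst-case number of iterations has order $\epsilon^{-4}$ and the tolerable computational error has order $\epsilon^4$. For variable steps and weights, in the presence of strongly quasi-nonexpansive mappings, we find the supremum of the upper step bounds that are admissible for every positive lower step bound.

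**Keywords:** Cimmino algorithm; computational error; inverse strongly-monotone mapping; step size; variational inequality

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Takahashi and Toyoda [1] treated a variational inequality with an $\alpha$-inverse strongly-monotone mapping $F$ on a set $K$ by means of the operator $P_K(I-\lambda F)$, where $\lambda<2\alpha$. Such operators were used for families of inequalities in [2]. Zaslavski [3] averaged them with strongly quasi-nonexpansive mappings, in the manner of Cimmino [4]. For steps in $[a,b]\subset(0,2\alpha)$ he proved two results. Under summable errors, all but $O(\epsilon^{-2})$ iterates are $\epsilon$-approximate common solutions. Under persistent errors of order $\epsilon^2$, such a solution is still reached.

The best extension of this range known to us comes from conical averagedness [5]; see also [6,7]. If $\lambda<4\alpha$, then $P_K(I-\lambda F)$ is conically averaged with constant $2\alpha/(4\alpha-\lambda)$. For constant parameters and averaged fixed point mappings, the algorithm therefore converges when the weighted mean of the averagedness constants is less than one [5] (Propositions 2.4, 2.5 and 2.9). When this mean exceeds one, an iteration can move away from the solution set.

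We show that the algorithm converges well beyond that bound. For constant weights, constant steps $\lambda_j\ge2\alpha$ and averaged fixed point mappings, there are exactly two obstructions to convergence. One is overshooting, which depends on the mean step. The other is particular to families: the residuals of different operators can nearly cancel and leave a drift away from the solution. It is governed by an explicit quadratic form. When this form is semidefinite and singular, and there is no overshooting, the exponent $2$ in both results of [3] becomes $4$, and $4$ is optimal (Theorems 1–3).

For instance, take $m\ge2$ inequalities with a common step $\lambda$, together with $n\ge1$ firmly nonexpansive mappings, all with equal weights. The algorithm converges weakly for every consistent problem if and only if
$$\lambda<(2+n/m)\alpha\quad\text{and}\quad\lambda\le4\alpha .$$
Conical averagedness gives only $\lambda<4\alpha(m+n)/(2m+n)$. By contrast, if the steps may vary and their lower bound may be arbitrarily small, then the averagedness threshold cannot be raised (Theorem 4).

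Our convergence proof attaches to each inequality with a step above $2\alpha$ a moving average of its past projections. Testing a monotone nonlinearity against a filtered signal is the idea behind the multipliers of Zames and Falb [8], which were applied to optimization algorithms in [9]. Related arguments use Fukushima's gap function [10] for the continuous-time projection method with one inequality [11]. For Douglas–Rachford splitting, parameter ranges that exploit subdifferential structure are studied in [12].

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $U\subset H$ be nonempty, closed and convex, and let $\alpha>0$. Let $\mathcal L_1\ne\emptyset$ and $\mathcal L_2$ be disjoint finite index sets whose union $\mathcal L$ has at least two elements.

For $j\in\mathcal L_1$ we are given a nonempty closed convex set $K_j\subset U$ and a mapping $F_j:U\to H$ such that
$$\langle F_jx-F_jy,x-y\rangle\ge\alpha\|F_jx-F_jy\|^2,\qquad x,y\in U. \tag{1}$$
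For $j\in\mathcal L_2$ we are given $\bar c_j>0$ and a mapping $T_j:U\to U$ such that
$$\|T_jx-T_jy\|^2+\bar c_j\|(x-T_jx)-(y-T_jy)\|^2\le\|x-y\|^2,\qquad x,y\in U. \tag{2}$$
Thus $T_j$ is averaged, and $\bar c_j=1$ means firm nonexpansiveness. In [3], condition (1) is written on $K_j$ but used on $U$, and (2) is required only when $y$ is a fixed point. We return to this weaker form of (2) in Section 7.

Let $S$ be the set of common fixed points $z$ of the $T_j$ such that, for all $j\in\mathcal L_1$,
$$z\in K_j,\qquad \langle F_jz,y-z\rangle\ge0\quad(y\in K_j).$$
A *problem* is a collection of such data with $S\neq\emptyset$. As in [3], the set $\widehat S_\epsilon$ consists of those $x\in U$ for which $\|x-T_jx\|\le\epsilon$ for $j\in\mathcal L_2$ and, for $j\in\mathcal L_1$,
$$\operatorname{dist}(x,K_j)\le\epsilon,\qquad\langle F_jx,y-x\rangle\ge-\epsilon\|y-x\|-\epsilon\quad(y\in K_j).$$

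Fix weights $w_j>0$ with $\sum_{j\in\mathcal L}w_j=1$, and steps $\lambda_j>0$, $j\in\mathcal L_1$. Put
$$R_jx=x-P_{K_j}(x-\lambda_jF_jx)\quad(j\in\mathcal L_1),\qquad R_j=I-T_j\quad(j\in\mathcal L_2),$$
and $\rho(x)=\max_j\|R_jx\|$. The mappings $R_j$ are Lipschitz, with constants $2+\lambda_j/\alpha$ and $2$ respectively, and their common zeros form $S$.

An *orbit with errors* $\delta_k\ge0$ of the Cimmino algorithm is a sequence $\{x_k\}_{k\ge0}\subset U$ satisfying
$$\Big\|x_{k+1}-x_k+\sum_{j\in\mathcal L}w_jR_jx_k\Big\|\le\delta_k. \tag{3}$$
It is *exact* if all $\delta_k=0$. An exact step maps $U$ into $U$. Errors of size $\delta$ in the evaluations and in the averaging, as allowed in [3], give (3) with $\delta_k=2\delta$.

Define
$$c_j=1-\frac{\lambda_j}{4\alpha}\quad(j\in\mathcal L_1),\qquad c_j=\frac{1+\bar c_j}{2}\quad(j\in\mathcal L_2).$$
Let $J=\{j\in\mathcal L_1:\lambda_j>2\alpha\}=\{j:c_j<1/2\}$, and put
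$$\tau_j=\frac{\lambda_j}{2\alpha}=2(1-c_j)\quad(j\in J),\qquad\tau_j=\frac1{2c_j}\quad(j\notin J).$$
The two obstructions are measured by
$$\sigma=\sum_{j\in\mathcal L}w_j\tau_j,\qquad Q(\xi)=\sum_{j\in\mathcal L}w_jc_j\xi_j^2,$$
where $Q$ is considered on the hyperplane $E=\{\xi\in\mathbb R^{\mathcal L}:\sum_jw_j\xi_j=0\}$.

**Definition 1.** The parameters are *regular* if $\sigma<1$ and $Q$ is positive definite on $E$. They are *critical* if $\sigma<1$ and $Q$ is positive semidefinite but not definite on $E$. We put $p=2$ in the regular case and $p=4$ in the critical case.

The conditions on $Q$ can be checked as follows.

- If all $c_j\ge0$, then $Q$ is positive semidefinite. It is definite on $E$ exactly when at most one $c_j$ vanishes.
- If $c_l<0$ and $c_j\le0$ for some $j\ne l$, then $Q$ is negative at a vector of $E$ supported on $\{j,l\}$.
- Suppose that $c_l<0$ and all other $c_j$ are positive. By the Cauchy–Schwarz inequality, the minimum of $Q$ on $E\cap\{\xi_l=1\}$ equals $w_lc_l+w_l^2/\sum_{j\ne l}(w_j/c_j)$. So $Q$ is positive semidefinite on $E$ exactly when $\sum_jw_j/c_j\le0$, and positive definite exactly when this inequality is strict.

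In this notation, the condition supplied by conical averagedness is
$$c_j>0\quad(j\in\mathcal L),\qquad\sum_j\frac{w_j}{2c_j}<1. \tag{4}$$
Since $1/(2c)-2(1-c)=(1-2c)^2/(2c)$, condition (4) implies regularity. The converse fails; see Section 8.

In Sections 3–5, $C$ denotes a positive constant that depends only on the numbers $w_j,c_j$ and may change from line to line.

## 3. Auxiliary Results

The inequality $\langle r,X\rangle\ge c_j\|r\|^2$ contained in the first lemma is known (cf. [5]). We need its remainder terms.

**Lemma 1.** *Let $j\in\mathcal L_1$, $m=\lambda_j/(2\alpha)$ and $x,x'\in U$. Put*
$$X=x-x',\quad r=R_jx-R_jx',\quad g=\lambda_j(F_jx-F_jx'),\quad f=g-mr,$$
$$A=\langle g,X\rangle-\frac{\|g\|^2}{2m},\qquad B=\langle r-g,X-r\rangle.$$
*Then $A,B\ge0$, and for every $h\in H$,*
$$\langle r,X\rangle=A+\langle r-g,X-h\rangle+\frac{\|g-mh\|^2}{2m}+\langle r,h\rangle-\frac m2\|h\|^2. \tag{5}$$
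*Moreover,*
$$\langle r,X\rangle=c_j\|r\|^2+A+B+\frac{\|f\|^2}{2m}, \tag{6}$$
$$\frac{m(m-1)}2\|r\|^2=\langle f,X-r\rangle+(m-1)A+mB+\frac{m-1}{2m}\|f\|^2. \tag{7}$$

**Proof.** Condition (1) gives $A\ge0$. The two arguments of $P_{K_j}$ differ by $X-g$, and their projections differ by $X-r$. Firm nonexpansiveness of $P_{K_j}$ therefore gives $B\ge0$.

Identity (5) follows by expanding the square, and (6) is the case $h=r$. Finally,
$$\langle g,X\rangle=A+\frac m2\|r\|^2+\langle r,f\rangle+\frac{\|f\|^2}{2m}.$$
Subtracting $m$ times (6) and using $c_j=1-m/2$, we obtain (7). □

By (6) and (2), for every $j\in\mathcal L$ and all $x,x'\in U$,
$$\langle R_jx-R_jx',x-x'\rangle\ge c_j\|R_jx-R_jx'\|^2. \tag{8}$$

The next lemma is a variant of Lemma 3 of [3].

**Lemma 2.** *Let $x\in U$ and $\Gamma\ge\max_{j\in\mathcal L_1}\max\{1,\lambda_j^{-1},\|F_jx\|\}$. If $\Gamma\rho(x)\le\epsilon$, then $x\in\widehat S_\epsilon$.*

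**Proof.** The conditions for $j\in\mathcal L_2$ are clear. Let $j\in\mathcal L_1$ and $r=R_jx$. Then $x-r\in K_j$, and $\langle r-\lambda_jF_jx,y-x+r\rangle\le0$ for $y\in K_j$. Hence
$$\langle F_jx,y-x\rangle\ge-\lambda_j^{-1}\|r\|\|y-x\|-\|F_jx\|\|r\|.\qquad□$$

For the rest of this section the parameters are regular or critical. We choose numbers $t_j\ge0$ as follows. If no $c_j$ is negative, all $t_j$ are zero. If $c_l<0$, put
$$t_l=\frac{1-\sigma}{w_l(1-2c_l)},\qquad t_j=0\quad(j\ne l).$$
Define
$$\beta_j=\tau_j-2c_jt_j,\qquad\kappa_j=\beta_j+t_j.$$
Then $\beta_j\ge\tau_j>1$ for $j\in J$. If some $c_l$ is negative, then $\sum_jw_j\kappa_j=1$.

For $r=(r_j)\in H^{\mathcal L}$, put $\bar r=\sum_jw_jr_j$ and
$$G(r)=\sum_jw_jc_j\|r_j-\kappa_j\bar r\|^2+\frac{1-\sigma}2\|\bar r\|^2.$$

**Lemma 3.** *For every $r\in H^{\mathcal L}$,*
$$G(r)\ge\frac{1-\sigma}2\|\bar r\|^2,\qquad\max_j\|r_j\|^2\le C\Big(G(r)+\sum_{j\in J}\|r_j\|^2\Big).$$
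*In the regular case, $\max_j\|r_j\|^2\le CG(r)$.*

**Proof.** By expanding in an orthonormal basis of the span of the $r_j$, we may assume that $H=\mathbb R$.

If no $c_j$ is negative, the first inequality is immediate. Otherwise $(r_j-\kappa_j\bar r)_j\in E$, and it follows from the semidefiniteness of $Q$.

Consequently $G(r)=0$ implies $r\in E$ and $Q(r)=0$. In the regular case this forces $r=0$. In either case it forces $r=0$ if $r_j=0$ for all $j\in J$, because $c_j>0$ outside $J$. So the quadratic forms in the two upper bounds are positive definite on $\mathbb R^{\mathcal L}$. □

For $j\in J$ put
$$\gamma_j=\tfrac12(\tau_j-1)(\beta_j-1),\qquad\gamma_j'=\gamma_j\min\{1,\tau_j-1\}.$$
Both numbers are positive. For $X\in H$ and $d\in H^J$ put
$$W(X,d)=\tfrac12\|X\|^2+\sum_{j\in J}w_j\gamma_j\|d_j\|^2.$$

**Lemma 4.** *Let $x,x'\in U$, $X=x-x'$ and $r_j=R_jx-R_jx'$. For $j\in J$ define $g_j,A_j$ as in Lemma 1. Suppose that $v\in H$ and $d,d'\in H^J$ satisfy*
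$$\beta_j(v+d_j')=(\beta_j-1)d_j+r_j,\qquad j\in J. \tag{9}$$
*Put $h_j=v+d'_j$ and $\eta=\bar r-v$. Then*
$$G(r)+\sum_{j\in J}w_j\Big[A_j+\langle r_j-g_j,X-h_j\rangle+\frac{\|g_j-\tau_jh_j\|^2}{2\tau_j}+\gamma_j'\|d_j'-d_j\|^2\Big]$$
$$\le W(X,d)-W(X-v,d')+C\|\eta\|(\|X\|+\|\eta\|). \tag{10}$$

**Proof.** Fix $j\in J$ and omit the index. By (5) with $m=\tau$,
$$\langle r,X-v\rangle+\frac\tau2\|v\|^2=A+\langle r-g,X-h\rangle+\frac{\|g-\tau h\|^2}{2\tau}+Y, \tag{11}$$
where $Y=\langle r-\tau v,d'\rangle-\frac\tau2\|d'\|^2$.

Let $s=d'-d$. By (9), $r=\beta v+d'+(\beta-1)s$. Therefore
$$Y=c\|d'\|^2+(\beta-1)\langle s,d'\rangle-2ct\langle v,d'\rangle,\qquad r-\kappa v=d'+(\beta-1)s-tv.$$
Since $1-2c=\tau-1$, it follows that
$$Y-c\|r-\kappa v\|^2=2\gamma\langle s,d'\rangle-c\|(\beta-1)s-tv\|^2$$
$$=\gamma(\|d'\|^2-\|d\|^2)+\gamma\|s\|^2-c\|(\beta-1)s-tv\|^2.$$
If $c\le0$, the last two terms add up to at least $\gamma\|s\|^2$. If $c>0$, then $t=0$ and $\beta=\tau$, and they add up to $\gamma(\tau-1)\|s\|^2$. In both cases
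$$Y\ge c\|r-\kappa v\|^2+\gamma(\|d'\|^2-\|d\|^2)+\gamma'\|s\|^2. \tag{12}$$

For $j\notin J$ we have $\kappa_j=\tau_j=1/(2c_j)$, so (8) gives
$$\langle r_j,X-v\rangle+\frac{\tau_j}2\|v\|^2\ge c_j\|r_j-\kappa_jv\|^2. \tag{13}$$

Insert (12) into (11), and add the resulting inequalities and (13) with the weights $w_j$. The left-hand sides add up to
$$\tfrac12\|X\|^2-\tfrac12\|X-v\|^2-\frac{1-\sigma}2\|v\|^2+\langle\eta,X-v\rangle.$$
We have $v=\bar r-\eta$ and $\|r_j\|\le C\|X\|$. Hence both $\langle\eta,X-v\rangle$ and
$$\sum_jw_jc_j\|r_j-\kappa_jv\|^2+\frac{1-\sigma}2\|v\|^2-G(r)$$
have absolute value at most $C\|\eta\|(\|X\|+\|\eta\|)$. This proves (10). □

## 4. Inexact Iterates with Summable Errors

The following theorem applies to all regular and critical parameters, including those for which some steps are shorter than $2\alpha$.

**Theorem 1.** *Let the parameters be regular ($p=2$) or critical ($p=4$). Let $\{x_k\}$ be an orbit with summable errors $\delta_k$, let $z\in S$, and put $\Lambda=\|x_0-z\|+\sum_k\delta_k$. Then*
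$$\sup_k\|x_k-z\|+\Big(\sum_{k=0}^\infty\rho(x_k)^p\Big)^{1/p}\le C\Lambda, \tag{14}$$
*and $\{x_k\}$ converges weakly to a point of $S$.*

*Moreover, for each $M>0$ there is $C_1>0$, depending only on $M$, $\alpha$ and the parameters, with the following property. If $\|x_0-z\|$, $\sum_k\delta_k$ and all $\|F_jz\|$ are at most $M$, then*
$$\operatorname{Card}\{k:x_k\notin\widehat S_\epsilon\}\le C_1\epsilon^{-p}\qquad(\epsilon>0). \tag{15}$$

**Proof.** We apply Lemma 4 twice. Comparing $x_k$ with $z$ produces one term with an unfavorable sign, and comparing $x_{k+1}$ with $x_k$ shows that this term is summable.

Put $v_k=x_k-x_{k+1}$, $r_{j,k}=R_jx_k$ and $\eta_k=\sum_jw_jr_{j,k}-v_k$. By (3), $\|\eta_k\|\le\delta_k$. Write $G_k=G((r_{j,k})_j)$.

For each $j\in J$ we define the following objects, omitting the index $j$ where possible. Put
$$y_k=x_k-r_k\in K,\qquad\nu_k=r_k-\lambda Fx_k.$$
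The characterization of the projection gives
$$\langle\nu_k,y-y_k\rangle\le0\qquad(y\in K). \tag{16}$$
Define points $u_k\in K$ by
$$u_0=y_0,\qquad u_{k+1}=(1-\beta^{-1})u_k+\beta^{-1}y_k,$$
and set
$$d_k=x_k-u_k,\qquad h_k=v_k+d_{k+1}=x_k-u_{k+1},\qquad D_k=\langle\nu_k,y_k-u_k\rangle.$$
Then $D_k\ge0$, $D_0=0$, $d_0=r_0$ and $d_1-d_0=-v_0$. Also
$$\beta(v_k+d_{k+1})=(\beta-1)d_k+r_k, \tag{17}$$
$$\langle\nu_k,y_k-u_{k+1}\rangle=(1-\beta^{-1})D_k. \tag{18}$$

*Step 1: consecutive iterates.* Apply Lemma 4 with
$$x=x_{k+1},\quad x'=x_k,\quad v=v_{k+1}-v_k,\quad d=d_{k+1}-d_k,\quad d'=d_{k+2}-d_{k+1}.$$
Relation (9) is the difference of two instances of (17). Here $X=-v_k$, $X-v=-v_{k+1}$ and $\eta=\eta_{k+1}-\eta_k$. Moreover,
$$r-g=\nu_{k+1}-\nu_k,\qquad X-h=u_{k+2}-u_{k+1}=\beta^{-1}(y_{k+1}-u_{k+1}).$$
By (16) with $y=y_{k+1}$, and by (18),
$$\langle r-g,X-h\rangle\ge\beta^{-1}\big(D_{k+1}-(1-\beta^{-1})D_k\big).$$
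All other terms on the left of (10) are nonnegative. The initial value of $W$ is at most $C\|v_0\|^2\le C\Lambda^2$. Summing over $k<n$, we obtain
$$\tfrac12\|v_n\|^2+\sum_{j\in J}w_j\beta_j^{-2}\sum_{k=0}^nD_{j,k}\le C\Lambda^2+C\Lambda\max_{k\le n}\|v_k\|.$$
The right-hand side is nondecreasing in $n$, so it also bounds $\frac12\max_{k\le n}\|v_k\|^2$. Thus $\sup_k\|v_k\|\le C\Lambda$, and
$$\sum_{j\in J}\sum_{k=0}^\infty D_{j,k}\le C\Lambda^2. \tag{19}$$

*Step 2: comparison with a solution.* For $j\in J$ let $g_k,f_k,A_k,B_k$ be the quantities of Lemma 1 for $x=x_k$, $x'=z$. Then $r_k-g_k=\nu_k+\lambda Fz$, and
$$B_k=\langle\nu_k,y_k-z\rangle+\lambda\langle Fz,y_k-z\rangle,$$
where both summands are nonnegative. Using (18) and $\langle Fz,u_k-z\rangle\ge0$, we get
$$\langle r_k-g_k,u_{k+1}-z\rangle\ge\langle\nu_k,y_k-z\rangle-D_k+\beta^{-1}\lambda\langle Fz,y_k-z\rangle\ge\beta^{-1}B_k-D_k.$$

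Apply Lemma 4 with $x=x_k$, $x'=z$, $v=v_k$, $d=d_k$ and $d'=d_{k+1}$. Put $W_k=W(x_k-z,(d_{j,k})_j)$ and
$$\Theta_{j,k}=A_k+\beta^{-1}B_k+\frac{\|g_k-\tau h_k\|^2}{2\tau}+\gamma'\|d_{k+1}-d_k\|^2\ge0.$$
Then
$$G_k+\sum_{j\in J}w_j\Theta_{j,k}\le W_k-W_{k+1}+\sum_{j\in J}w_jD_{j,k}+C\delta_k(\|x_k-z\|+\delta_k). \tag{20}$$
Since $W_0\le C\Lambda^2$, summation and (19) give
$$\tfrac12\|x_n-z\|^2+\sum_{k<n}\Big(G_k+\sum_{j\in J}w_j\Theta_{j,k}\Big)\le C\Lambda^2+C\Lambda\max_{k\le n}\|x_k-z\|.$$
As in Step 1, we conclude that
$$\sup_k\|x_k-z\|\le C\Lambda,\qquad\sum_k\Big(G_k+\sum_{j\in J}\Theta_{j,k}\Big)\le C\Lambda^2. \tag{21}$$
In the regular case, (14) now follows from Lemma 3.

*Step 3: the critical case.* The first inequality of Lemma 3, together with (21) and $\|\eta_k\|\le\delta_k$, gives $\sum_k\|v_k\|^2\le C\Lambda^2$. Fix $j\in J$. We have
$$h_k-r_k=y_k-u_{k+1}=(\beta-1)(u_{k+1}-u_k)=-(\beta-1)(v_k+d_{k+1}-d_k).$$
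Since $f_k=(g_k-\tau h_k)+\tau(h_k-r_k)$, it follows from (21) that the numbers $\Omega_k=A_k+B_k+\|f_k\|^2$ satisfy $\sum_k\Omega_k\le C\Lambda^2$.

Identity (7), with $m=\tau>1$, gives
$$\|r_k\|^2\le C\Lambda\Omega_k^{1/2}+C\Omega_k\le C\Lambda\Omega_k^{1/2}.$$
Hence $\sum_k\|r_{j,k}\|^4\le C\Lambda^4$ for all $j\in J$. Also $\sum_kG_k^2\le C\Lambda^4$, by (21). The second inequality of Lemma 3 now yields (14) with $p=4$.

*Step 4: convergence and counting.* By (14), $r_{j,k}\to0$ for every $j$, and so $v_k\to0$. By (17), $d_{j,k}\to0$ for $j\in J$. By (19)–(21), the differences $W_{k+1}-W_k$ are bounded above by a summable sequence, so $W_k$ converges. Thus $\|x_k-z\|$ converges, and this holds for every $z\in S$.

Let $\bar x$ be a weak cluster point of $\{x_k\}$. By the demiclosedness principle [13], it is a fixed point of every $T_j$. Let $j\in\mathcal L_1$. Since $x_k-r_{j,k}\in K_j$, we have $\bar x\in K_j$. The sequence $\{F_jx_k\}$ is bounded, so monotonicity and Lemma 2 give, for $y\in K_j$,
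$$\liminf_k\langle F_jy,y-x_k\rangle\ge\liminf_k\langle F_jx_k,y-x_k\rangle\ge0.$$
Therefore $\langle F_jy,y-\bar x\rangle\ge0$. Replace $y$ by $\bar x+s(y-\bar x)$, divide by $s$, and let $s\downarrow0$. This shows that $\bar x\in S$. Weak convergence follows from Opial's lemma [13].

Finally, under the additional assumptions, $\Lambda\le2M$ and $\|F_jx_k\|\le M+2CM/\alpha$. So Lemma 2 applies to all iterates with a common $\Gamma$, and $x_k\notin\widehat S_\epsilon$ implies $\rho(x_k)>\epsilon/\Gamma$. Now (15) follows from (14), with $C_1=(2CM\Gamma)^p$. □

## 5. Inexact Iterates with Nonsummable Computational Errors

Persistent errors of order $\epsilon^p$ still allow an $\epsilon$-approximate solution to be reached.

**Theorem 2.** *Let the parameters be regular or critical, let $M,\epsilon>0$, and put $n=\lceil C_1\epsilon^{-p}\rceil$, with $C_1$ as in Theorem 1. Let $\{x_k\}$ be an orbit with errors $\delta_k\le M/n$. Suppose that some $z\in S$ satisfies $\|x_0-z\|\le M$ and $\|F_jz\|\le M$ for all $j\in\mathcal L_1$. Then $x_k\in\widehat S_\epsilon$ for some $k\le n$.*

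**Proof.** Keep $x_0,\dots,x_n$ and continue the sequence by exact steps. The errors of the new orbit add up to at most $M$. By (15), at most $n$ of its terms lie outside $\widehat S_\epsilon$. □

## 6. Sharpness of the Region and of the Exponents

**Theorem 3.** *In each of the following assertions the problem can be chosen with $H=U=\mathbb R^2$, linear mappings $F_j,T_j$ and subspaces $K_j$, and the orbits can be chosen with $\|x_0\|=1$.*

1. *If $Q$ takes a negative value on $E$, then there are a problem and an exact orbit such that $\operatorname{dist}(x_k,K_j)\to\infty$ for some $j\in\mathcal L_1$.*
2. *If $\sigma\ge1$ and $\lambda_j\ge2\alpha$ for all $j\in\mathcal L_1$, then there are a problem and a divergent exact orbit that never meets $\widehat S_\epsilon$ for $\epsilon<1/\alpha$.*
3. *Let the parameters be regular or critical. There is $C_2>0$ such that, for every sufficiently small $\epsilon>0$, some problem has both an exact orbit with $x_k\notin\widehat S_\epsilon$ for all $k\le\epsilon^{-p}/C_2$, and an orbit with errors $\delta_k\le C_2\epsilon^p$ that never meets $\widehat S_\epsilon$.*

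**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $c>0$, multiplication by $\zeta$ is $c$-inverse strongly-monotone exactly when $\operatorname{Re}\zeta\ge c|\zeta|^2$. Equality holds for $\zeta=(1-e^{-i\omega})/(2c)$, $\omega\in\mathbb R$. We use two families of problems. In both, $0\in S$ and $F_j0=0$.

*First family.* Given real numbers $\omega_j$, define for $j\in\mathcal L_1$
$$F_jx=\frac{1-e^{-i\omega_j}}{2\alpha}\,x,\qquad K_j=\mathbb Re^{-i\omega_j}. \tag{22}$$
Put $m_j=\lambda_j/(2\alpha)$. For real $x$ we then have $R_jx=\varphi_j(\omega_j)x$, where
$$\varphi_j(\omega)=1-\big(m_j-(m_j-1)\cos\omega\big)e^{-i\omega}. \tag{23}$$
For $j\in\mathcal L_2$ define $T_jx=x-\varphi_j(\omega_j)x$, where
$$\varphi_j(\omega)=\frac{1-e^{-2ic_j\omega}}{2c_j}. \tag{24}$$
Conditions (1) and (2) hold. Every $\varphi_j$ is analytic, and
$$\varphi_j(-\omega)=\overline{\varphi_j(\omega)},\qquad\varphi_j(\omega)=i\omega+c_j\omega^2+O(\omega^3). \tag{25}$$

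Let $\xi\in E\setminus\{0\}$ satisfy $Q(\xi)\le0$. For small real $s$, choose $\omega_j$ near $0$ with $\operatorname{Im}\varphi_j(\omega_j)=s\xi_j$. Then $\omega_j$ is an odd analytic function of $s$. Since $\operatorname{Re}\varphi_j$ is even,
$$\varphi_j(\omega_j)=is\xi_j+c_js^2\xi_j^2+O(s^4).$$
The imaginary parts cancel in the weighted sum. So an exact step preserves the real axis and acts on it as multiplication by
$$Z=1-s^2Q(\xi)+O(s^4). \tag{26}$$
Since $c_j>0$ on $\mathcal L_2$, there is $l\in\mathcal L_1$ with $\xi_l\ne0$. For real $x$ and small $s>0$,
$$\operatorname{dist}(x,K_l)=|x||\sin\omega_l|\ge\tfrac12s|\xi_l||x|. \tag{27}$$
If $Q(\xi)<0$, then $Z>1$ for small $s>0$, and the orbit $x_k=Z^k$ proves assertion 1.

*Second family.* Let all $K_j=\mathbb C$. Take $F_j$ from (22) with a common angle $\omega$, and put $T_jx=x-\tau_j(1-e^{-i\omega})x$. An exact step is multiplication by
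$$Z=1-\bar m+\bar me^{-i\omega},\qquad\bar m=\sum_{j\in\mathcal L_1}w_jm_j+\sum_{j\in\mathcal L_2}w_j\tau_j.$$
Note that $|Z|=1+O(\omega^2)$. If $x\in\widehat S_\epsilon$, then $|F_jx|\le\epsilon$, as one sees by taking $y=x-tF_jx$ with $t\to\infty$.

Under the assumptions of assertion 2, $\bar m=\sigma$. For $\omega=\pi$ we get $x_k=(1-2\sigma)^k$ and $|F_jx_k|\ge1/\alpha$. This proves assertion 2.

For assertion 3 in the regular case, use the second family with $\omega$ a sufficiently large fixed multiple of $\epsilon$. In the critical case, use the first family with $Q(\xi)=0$ and $s$ a sufficiently large fixed multiple of $\epsilon$. In both cases $\big||Z|-1\big|\le C'\epsilon^p$, with $C'$ independent of $\epsilon$. Moreover, every point of modulus at least $1/2$ (real, in the critical case) lies outside $\widehat S_\epsilon$.

The exact orbit $Z^k$ has modulus at least $1-C'k\epsilon^p\ge1/2$ for $k\le\epsilon^{-p}/(2C')$. The sequence $(Z/|Z|)^k$ has modulus one and is an orbit with errors $\big||Z|-1\big|$. □

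**Corollary 1.** *Suppose that $\lambda_j\ge2\alpha$ for all $j\in\mathcal L_1$. Then the following are equivalent.*

1. *For every problem in every Hilbert space, every exact orbit converges weakly to a point of $S$.*
2. *For every problem in $\mathbb R^2$ with linear mappings and subspaces, every exact orbit converges.*
3. *$\sigma<1$ and $Q$ is positive semidefinite on $E$.*

**Proof.** Combine Theorem 1 with assertions 1 and 2 of Theorem 3. □

If some steps are shorter than $2\alpha$, condition 3 remains sufficient and the condition on $Q$ remains necessary. We do not claim that $\sigma<1$ is necessary in that case.

Theorem 1 cannot be proved by showing that $\|x_k-z\|$ decreases. Indeed, let all $c_j$ be positive and $\chi=\sum_jw_j/c_j>2$. In the first family take $\omega_j=s/c_j$ and $x_0=1$. Then (25) gives $|x_1|^2=1+\chi(\chi-2)s^2+O(s^3)>1$ for small $s>0$.

## 7. Variable Step Sizes

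We now consider the algorithm of [3] itself. Assume that $\mathcal L_2\ne\emptyset$, and that each $T_j$ satisfies (2), with a common constant $\bar c$, only for $y\in\operatorname{Fix}(T_j)$. Fix $0<\widehat\Delta\le1/\operatorname{Card}(\mathcal L)$ and $0<a\le b$. The weights and steps in (3) may now depend on $k$, subject to $w_j\ge\widehat\Delta$ and $\lambda_j\in[a,b]$. Put
$$\mu=\widehat\Delta\operatorname{Card}(\mathcal L_2)\in(0,1),\qquad b_*=2\alpha\Big(1+\frac{\mu\bar c}{1+\bar c-\mu}\Big).$$
Then $2\alpha<b_*<2\alpha(1+\mu)<4\alpha$. The first assertion below is the familiar argument behind (4). The second shows that its threshold is optimal.

**Theorem 4.**

1. *If $b<b_*$, then the estimates (14) and (15) and Theorem 2 hold with $p=2$. Here the residuals are computed with the current steps, and the constants may also depend on $a,b,\widehat\Delta$.*
2. *If $b>b_*$, then there are $a\in(0,b)$ and a problem in $\mathbb R^2$ with an exact orbit such that $\|x_k\|\to\infty$ and $\|x_k-T_jx_k\|\to\infty$ for $j\in\mathcal L_2$. The weights are constant, the steps are periodic, and the $T_j$ are continuous. If $b>2\alpha(1+\mu)$, the $T_j$ can be taken linear, and hence satisfy (2) in full.*

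**Proof.** For $2\alpha\le b<4\alpha$ put
$$c=1-\frac b{4\alpha},\qquad c'=\frac{1+\bar c}2>c,\qquad q=\frac{1-\mu}{2c}+\frac\mu{2c'}.$$
The number $q$ is strictly increasing in $b$ and equals $1$ at $b=b_*$.

*Assertion 1.* We may assume that $b\ge2\alpha$. Put $\hat c_j=c$ on $\mathcal L_1$ and $\hat c_j=c'$ on $\mathcal L_2$. At iteration $k$, write $X=x_k-z$ and $r_j=R_jx_k$. Then $\langle r_j,X\rangle\ge\hat c_j\|r_j\|^2$, by (6) and the assumption on $T_j$.

The total weight of $\mathcal L_2$ is at least $\mu$, so the Cauchy–Schwarz inequality gives $\|\bar r\|^2\le2q\sum_jw_j\hat c_j\|r_j\|^2$. Thus
$$\|X-\bar r\|^2\le\|X\|^2-2(1-q)\widehat\Delta c\,\rho(x_k)^2.$$
It follows that $\|x_k-z\|\le\Lambda$ for all $k$, and that
$$2(1-q)\widehat\Delta c\,\rho(x_k)^2\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+3\Lambda\delta_k.$$
Summation gives (14). Estimate (15) and Theorem 2 follow as before.

*Assertion 2.* By decreasing $b$, we may assume that $b<4\alpha$ while keeping the relevant strict lower bound on $b$. Give each index of $\mathcal L_2$ the weight $\widehat\Delta$, and divide the weight $1-\mu$ equally over $\mathcal L_1$. All inequalities will coincide, and so will all mappings $T_j$. For small $\omega>0$ put
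$$Fx=\frac{1-e^{-i\omega}}{2\alpha}\,x,\qquad K=\{x\in\mathbb C:\operatorname{Im}(xe^{i\omega})\ge0\}.$$

Let $\varphi$ be the function (23) with $m_j=b/(2\alpha)$, and let $\psi$ be the function (24) with $c_j=c'$. Since $b>2\alpha$, the point $1-bF(1)$ lies outside $K$. It is therefore projected onto the line $\mathbb Re^{-i\omega}$, and the residual at $1$ for the step $b$ is $\varphi(\omega)$.

Put $s_0=c\omega/c'$ for the first statement of assertion 2, and $s_0=0$ for the statement about linear mappings. Let $\chi=1-\mu+\mu s_0/\omega$. In both cases $2c<\chi<1$. Indeed, the lower bound means $q>1$ in the first case and $b>2\alpha(1+\mu)$ in the second. By (25),
$$Z:=1-(1-\mu)\varphi(\omega)-\mu\psi(s_0)=1-i\chi\omega-c\chi\omega^2+O(\omega^3).$$
So $|Z|^2=1+\chi(\chi-2c)\omega^2+O(\omega^3)$. Fix $\omega$ so small that $|Z|>1$, $c's_0<\pi$, and $\arg Z=-\vartheta$ with $0<\vartheta<\omega$.

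For a large integer $N$ and $t\in[0,2\vartheta/\mu]$, put
$$a=N^{-2},\qquad\zeta_0=\psi(s_0-t/N),\qquad\zeta_1=\psi(-t/N),$$
$$Z_0=1-(1-\mu)\varphi(\omega)-\mu\zeta_0,\qquad Z_1=1-(1-\mu)aF(1)-\mu\zeta_1.$$
Uniformly in $t$, we have $Z_0\to Z$ and $Z_1=1+i\mu t/N+O(N^{-2})$. Hence $\arg Z_0+N\arg Z_1\to\mu t-\vartheta$ and $|Z_1|^N\to1$. By the intermediate value theorem, for large $N$ we can choose $t>0$ so that
$$\arg Z_0+N\arg Z_1=0,\qquad Z_0Z_1^N>1.$$

For large $N$, both $\zeta_0$ and $\zeta_1$ have positive real parts. The segment joining them therefore lies in the disc $\{\operatorname{Re}\zeta\ge c'|\zeta|^2\}$ and misses $0$. Choose a continuous function $\zeta(\cdot)$ from the unit circle to this segment that equals $\zeta_0$ at $1$, and equals $\zeta_1$ in the directions of $Z_0Z_1^k$, $0\le k<N$. Define
$$Tx=x-\zeta(x/|x|)\,x,\qquad T0=0.$$
Then $T$ is continuous, $\operatorname{Fix}(T)=S=\{0\}$, and (2) holds for $y=0$. If $s_0=0$, then $\zeta_0=\zeta_1$ and $T$ is linear.

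Start at $x_0=1$, and take one step of size $b$ followed by $N$ steps of size $a$. The first step leads to $Z_0$. The points $Z_0Z_1^k$, $0\le k<N$, have arguments in $[\arg Z_0,0)$. These arguments stay away from the boundary of $K$ uniformly in $N$, since $\vartheta<\omega$. So for large $N$ each of these points $x$ satisfies $x-aFx\in K$, and each short step is multiplication by $Z_1$.

Thus $x_{N+1}=Z_0Z_1^N>1$. All the mappings are positively homogeneous, so repeating this block of steps gives $|x_k|\to\infty$. Finally, $|x_k-Tx_k|\ge\min\{|\zeta_0|,|\zeta_1|\}|x_k|$. □

## 8. An Example

Consider $m\ge2$ variational inequalities with a common constant step $\lambda$, and $n\ge1$ firmly nonexpansive mappings, such as projections onto further constraint sets. Let all weights equal $1/(m+n)$.

For $\lambda\le2\alpha$ the parameters are regular. For $\lambda\ge2\alpha$,
$$\sigma=\frac{m\lambda/\alpha+n}{2(m+n)}.$$
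On $E$, the form $Q$ is positive definite for $\lambda<4\alpha$, is semidefinite and singular for $\lambda=4\alpha$, and takes negative values for $\lambda>4\alpha$. This gives the criterion stated in the Introduction.

Let $m=2$ and $n=6$. Then [3] covers $\lambda<2\alpha$, and condition (4) covers $\lambda<16\alpha/5$. Theorems 1–3 give the following worst-case behavior.

| Constant step | Weak convergence for all problems | Order of the number of iterations | Order of the tolerable error |
|---|---|---|---|
| $0<\lambda<4\alpha$ | yes | $\epsilon^{-2}$ | $\epsilon^2$ |
| $\lambda=4\alpha$ | yes | $\epsilon^{-4}$ | $\epsilon^4$ |
| $\lambda>4\alpha$ | no | — | — |

One of the two steps may exceed $4\alpha$ if the other is reduced. For $\lambda_1=9\alpha/2$ and $\lambda_2=2\alpha$ we have $\sigma=25/32$ and $\sum_jw_j/c_j=0$. These parameters are critical, so the algorithm converges weakly, with $p=4$.

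The assumption of constant steps cannot be dropped. With $\widehat\Delta=1/8$ we have $\mu=3/4$. By Theorem 4, for every $b\in(7\alpha/2,4\alpha)$ there are $a>0$ and a problem in this class for which periodic switching between the steps $a$ and $b$ produces an unbounded orbit. Each of these two steps, used alone, gives convergence.
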